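# Sufficiency and minimax cost of surrogate moments in multivariate regression with missing response data

Claude

*Autonomous unpublished manuscript*

## Abstract

The `missoNet` method fits a multivariate regression with missing responses from three matrices of unbiased second moments. With complete data these matrices are sufficient statistics. We ask what they lose when each response is missing with probability $\rho<1/2$. The answer depends on the number of responses $q$ relative to the sample size $n$. For $q\le\rho n/2$, the minimax risk of estimating an $s$-sparse coefficient vector of norm at most $R$ from the moments has order $(\sigma^2+\rho R^2)s\log(ep/s)/n$. The individual records give the same rate without the term $\rho R^2$. With more responses, sufficiency returns at the sharp threshold $q=n/(2\rho)$. Above it, the Le Cam deficiency of the moments is exponentially small. Below it, provided the number of covariates is at least proportional to $n$, the deficiency tends to one and the estimation error has a floor that persists as the noise vanishes.

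## 1 Introduction

Regional studies of methylation quantitative trait loci regress the methylation levels of neighbouring CpG sites on nearby genotypes. Sequencing leaves many of these levels unobserved. Alam et al. (2025) address this with `missoNet`, which sets missing responses to zero, forms all second moments, and rescales them into the unbiased surrogates of Loh and Wainwright (2012). Its three estimation stages see the data only through the resulting matrices $\mathbf S_{xx}$, $\widehat{\mathbf S}_{xy}$ and $\widehat{\mathbf S}_{yy}$.

### 1.1 Motivation for the question

The error bounds for `missoNet` grow with the size of the true coefficients, whereas those for a complete-case analysis do not. This could be due to the proof, to the algorithm, or to the reduction of the data to three matrices. In the last case no improvement of the algorithm would help. We therefore ask how well *any* procedure can do from the surrogates, and whether they are ever sufficient.

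The closest statistical work is that of Li, Cai and Li (2022). They prove a signal-dependent minimax rate for one response when the covariate covariance comes from an independent reference panel. Their bound does not apply here, where the exact in-sample matrix $\mathbf S_{xx}$ is available and the other responses carry information about the same individuals.

A second line of work concerns unique sparse factorization. The use of zeros to remove a rotational ambiguity is classical in factor analysis (Anderson and Rubin, 1956), and Sturma et al. (2025) give graphical criteria for a known zero pattern. For dictionaries with $n$ atoms, Spielman, Wang and Wright (2012) prove uniqueness from order $n\log n$ sparse random samples. Cohen and Gillis (2019) need order $n$ well-spread samples when a fixed fraction of the entries vanish. Kabashima et al. (2016) derive counting thresholds for unconstrained dictionaries by methods of statistical physics. These works do not give the sharp constant for an unknown rotation, or study the information retained about a regression parameter.

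### 1.2 Summary of the results

Theorem 1 gives the minimax rate from the surrogates when $q\le\rho n/2$. It exceeds the rate from the records by the factor $1+\rho R^2/\sigma^2$. Dependence on the signal is thus a property of the surrogates themselves.

Theorem 2 shows that the surrogates become sufficient at $q=n/(2\rho)$. The constant comes from a count. Second moments determine the data up to a rotation of the $n$ individuals, which has about $n^2/2$ degrees of freedom, and the missing entries supply about $\rho nq$ equations. The main technical step is to show that almost none of these equations are redundant. Both directions of the theorem use this fact. One consequence is that adding responses that are pure noise can improve the minimax rate for the first response.

Section 2 sets up the problem and Section 3 describes two estimators. Section 4 states the results, and Section 5 discusses their limits. All proofs are in Appendix A.

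### Notation

We write $[n]=\{1,\dots,n\}$, $\odot$ for the entrywise product, $\|\cdot\|_0$ for the number of nonzero entries, and $\|\cdot\|$ for the Euclidean or operator norm. The matrix $\mathbf Z_{-j}$ is $\mathbf Z$ without its $j$th column $z_j$, and $\mathbf Z_{[k]}$ consists of its first $k$ columns. Positive constants $c,C$ may change from line to line.

## 2 Methods

We observe $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf Z\in\mathbb R^{n\times q}$, where
$$
\mathbf Y=\mathbf X\mathbf B+\boldsymbol\varepsilon,\qquad \mathbf Z=\mathbf Y\odot\mathbf W .
$$
The rows of $\mathbf X$ are i.i.d. $N(0,\mathbf I_p)$, and those of $\boldsymbol\varepsilon$ are i.i.d. $N(0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma\succ0$. The entries of $\mathbf W$ are i.i.d. Bernoulli$(1-\rho)$, and the three matrices are independent. Let $E_j$ and $O_j$ be the sets of missing and observed rows in column $j$.

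The three surrogates are known entrywise rescalings of the blocks of
$$
\mathbf G=(\mathbf X,\mathbf Z)^\top(\mathbf X,\mathbf Z),
$$
so they are equivalent to $\mathbf G$. Our lower bounds remain valid when $\mathbf W$ is also supplied, so they cover estimated missingness rates as well.

We measure the loss of information in two ways. First, take $\boldsymbol\Sigma=\sigma^2\mathbf I$ with $0<\sigma\le R$, and put
$$
\mathcal B=\{\beta\in\mathbb R^p:\|\beta\|_0\le s,\ \|\beta\|\le R\},\qquad L=s\log(ep/s).
$$
Writing $\beta_j$ for the columns of $\mathbf B$, the minimax risk from the surrogates is
$$
\mathfrak R=\inf_{\widehat\beta(\mathbf G)}\ \sup_{\beta_1,\dots,\beta_q\in\mathcal B}\mathbb E\|\widehat\beta-\beta_1\|^2 .
$$
Second, the deficiency of Le Cam (1964) is
$$
\delta=\inf_K\ \sup_{\mathbf B,\ \boldsymbol\Sigma\succ0}\big\|K\,\mathrm{Law}(\mathbf G)-\mathrm{Law}(\mathbf X,\mathbf Z)\big\|_{\rm TV}\in[0,1],
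$$
where $K$ ranges over Markov kernels. It is zero when $\mathbf G$ is sufficient.

## 3 Estimation

### 3.1 Few responses

We use the constrained form of Stage I of `missoNet`:
$$
\widehat\beta\in\operatorname*{arg\,min}_{\beta\in\mathcal B}\Big\{\tfrac12\beta^\top\mathbf S_{xx}\beta-\frac{z_1^\top\mathbf X\beta}{n(1-\rho)}\Big\},\qquad \mathbf S_{xx}=\mathbf X^\top\mathbf X/n. \tag{1}
$$
The benchmark is least squares over $\mathcal B$ on the rows in $O_1$, which requires the records. For $L\le cn$ its risk is at most
$$
C\sigma^2L/n+CR^2e^{-cn}. \tag{2}
$$

### 3.2 Many responses

Among all matrices $(\mathbf X',\mathbf Z')$ with $n$ rows and Gram matrix $\mathbf G$, choose one that minimizes $\|\mathbf Z'\|_0$. The problem is semialgebraic, so a measurable choice exists. Treat the zeros of $\mathbf Z'$ as missing and apply the benchmark estimator.

## 4 Theoretical properties

### 4.1 Minimax rate for few responses

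**Theorem 1.** *There are absolute constants $c,C$ such that the following holds. If $C/n\le\rho\le1/2$, $q\le\rho n/2$, $2\le s\le p$ and $C\log(2R/\sigma)\le L\le cn$, then*
$$
c\,(\sigma^2+\rho R^2)\frac Ln\le\mathfrak R\le C\,(\sigma^2+\rho R^2)\frac Ln .
$$
*The estimator (1) attains the upper bound.*

### 4.2 Rotations that preserve the missing entries

From now on $\rho\in(0,1/2)$ is fixed. Let $\mathbf M$ be a zero-one matrix with $n$ rows. For $\mathbf H$ vanishing wherever $\mathbf M$ does, define
$$
\mathcal A(\mathbf H,\mathbf M)=\{\mathbf A=-\mathbf A^\top:(\mathbf A\mathbf H)_{ij}=0\text{ whenever }M_{ij}=0\}.
$$
Call $\mathbf H$ *generic* if its remaining entries are algebraically independent over $\mathbb Q$. This holds almost surely when they have a joint density. Let $d(\mathbf M)$ be the smallest dimension of $\mathcal A(\mathbf H,\mathbf M)$ over all $\mathbf H$. Every generic $\mathbf H$ attains it.

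We consider $\gamma n$ columns with missingness rate $\rho$ and $\kappa n$ columns with rate $1-\rho$, balanced so that there are about $n^2/2$ equations.

**Assumption 1.** *The constants satisfy $\gamma>1$, $0\le\kappa\le2\rho$ and $2\rho\gamma+2(1-\rho)\kappa=1$.*

The first lemma treats one $m\times m$ block of $\mathbf A$. Its proof adapts the symmetry argument that Kudekar et al. (2017) used for Reed–Muller codes.

**Lemma 1.** *Under Assumption 1, let $\ell_1=\lceil\gamma m\rceil-1$ and $\ell_2=\max(\lceil\kappa m\rceil-1,0)$. Let $\mathbf U,\mathbf V\in\mathbb R^{m\times(\ell_1+\ell_2)}$ have jointly algebraically independent entries. Consider the linear forms $(\mathbf C\mathbf U)_{ij}$ and $(\mathbf C^\top\mathbf V)_{ij}$ in $\mathbf C\in\mathbb R^{m\times m}$. Keep each independently, with probability $\rho$ if $j\le\ell_1$ (type 1) and $1-\rho$ otherwise (type 2). As $m\to\infty$, the kept forms have expected rank $m^2-o(m^2)$.*

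**Proposition 1.** *Under Assumption 1, let $\mathbf W$ have $\lfloor\gamma n\rfloor$ columns, let $k=\lfloor\kappa n\rfloor$, and put $\mathbf M=(\mathbf W,\mathbf 1-\mathbf W_{[k]})$. Then $\mathbb E\,d(\mathbf M)=o(n^2)$.*

The next two lemmas are used above the threshold. The second is analogous to the theorem of Tanigawa (2015) that vertex-redundant rigidity implies global rigidity.

**Lemma 2.** *Let $\mathcal A$ be a $D$-dimensional space of skew-symmetric $n\times n$ matrices. Let $E$ contain each index independently with probability $\rho$, and given $E$ let $z$ have a density on $\mathbb R^{[n]\setminus E}$. With probability at least $\rho^2/2$, the map $\mathbf A\mapsto(\mathbf Az)_E$ has rank at least $\rho\sqrt D$ on $\mathcal A$.*

**Lemma 3.** *Let $\mathbf Z$ be generic for a pattern $\mathbf W$ with distinct rows. Suppose that $d(\mathbf W_{-j})=0$ and $\operatorname{rank}\mathbf Z_{-j}=n$ for every $j$. Then every orthogonal $\mathbf Q$ with $\|\mathbf Q\mathbf Z\|_0\le\|\mathbf Z\|_0$ is a signed permutation.*

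Below the threshold, the following lemma converts a dimension count into an estimation lower bound.

**Lemma 4.** *Let $\xi\sim N(0,\mathbf I_N)$, and let $\Phi$ be a polynomial map of degree at most 4 with integer coefficients bounded by $N$. Suppose that, at some point where $D\Phi$ has maximal rank, $\ker D\Phi$ projects onto $\mathbb R^I$, where $I\subseteq[N]$. For each $\eta>0$ there is $C=C(\eta)$ such that every randomized function $\widehat\xi$ of $\Phi(\xi)$ satisfies*
$$
\Pr\big(|\widehat\xi_i-\xi_i|\le N^{-C}\text{ for at least }\eta N\text{ indices }i\in I\big)\le C/N .
$$

### 4.3 The threshold for sufficiency

**Theorem 2.** *Fix $\rho\in(0,1/2)$ and $\epsilon,\alpha\in(0,1)$, and let $n\to\infty$. Constants may depend on $\rho,\epsilon,\alpha$.*

*(a) If $q\ge(1+\epsilon)n/(2\rho)$, then $\delta\le e^{-cn}$ for every $p$. If also $L\le cn$, the estimator of Section 3.2 gives*
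$$
\mathfrak R\le C\sigma^2L/n+CR^2e^{-cn}.
$$

*(b) If $q\le(1-\epsilon)n/(2\rho)$ and $p\ge\alpha n$, then $\delta\to1$. If also $s\ge\alpha n$, then*
$$
\mathfrak R\ge R^2n^{-C}\qquad\text{for every }\sigma\in(0,R].
$$

## 5 Discussion and conclusion

In a regional analysis with few responses, the surrogates cost a factor $1+\rho R^2/\sigma^2$ in risk. No tuning or reweighting recovers it in the worst case, so for strong genetic effects one should return to the records. With many responses, the same matrices lose almost nothing.

The training set of Alam et al. (2025) has $n=115$ and about 12% missingness, which gives $n/(2\rho)\approx480$. Their regions of 5–50 sites lie far below this value, and their 991 candidate sites taken together lie above it. This comparison is only indicative, since our theory is asymptotic and assumes Gaussian covariates and a common missingness rate.

Two limitations remain. First, Theorem 2(a) uses exact moments and an exhaustive search, and we claim neither numerical stability nor an efficient algorithm. Second, between $q=\rho n/2$ and the threshold we prove only a polynomial error floor, and only for $s$ proportional to $n$. We expect the rate of Theorem 1 to hold throughout that range, but have not proved it.

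## Appendix A. Technical proofs

### A.1 Proof of Theorem 1

Write $\beta=\beta_1$, $z=z_1$ and $E=E_1$.

*Upper bound.* Let $u=z/(1-\rho)-\mathbf X\beta$ and $\zeta=\mathbf X^\top u/n$. Then
$$
\mathbb E(u\mid\mathbf X)=0,\qquad \mathbb Eu_i^2=\frac{\sigma^2+\rho\|\beta\|^2}{1-\rho}.
$$
The component of $\zeta$ along $\beta$ has variance at most $3\mathbb Eu_i^2/n$. Given $u$, the orthogonal component is centred Gaussian with covariance at most $\|u\|^2\mathbf I/n^2$. Hence
$$
\mathbb E\max_{|T|\le2s}\|\zeta_T\|^2\le C(\sigma^2+\rho R^2)L/n .
$$
With probability $1-2e^{-cn}$, all $2s$-sparse $v$ satisfy $v^\top\mathbf S_{xx}v\ge\|v\|^2/2$. On this event, optimality in (1) gives $\|\widehat\beta-\beta\|\le4\max_T\|\zeta_T\|$. Otherwise the squared error is at most $4R^2$, and its contribution is absorbed because $\rho n\ge1$. The same argument with $\rho=0$, applied to the rows in $O_1$, proves (2).

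*Reduction for the lower bound.* Scale so that $R^2+\sigma^2=1$. Take $\|\beta\|=R$ and $\beta_2=\dots=\beta_q=0$. The law of $(\mathbf Z,\mathbf W)$ is then free of $\beta$, and we reveal this pair to the statistician. With probability at least $1/2$,
$$
|E|\ge\tfrac34\rho n,\qquad 0<\|z\|^2\le2n,\qquad s_{\min}\big((\mathbf Z_{-1})_{E}\big)^2\ge c\rho\|\mathbf Z_{-1}\|^2, \tag{3}
$$
where $(\mathbf Z_{-1})_E$ keeps the rows in $E$. The last condition is vacuous for $q=1$. Otherwise it follows from $\|\mathbf Z_{-1}\|\le C\sigma\sqrt n$ and from Rudelson and Vershynin (2009): a matrix with i.i.d. standardized sub-Gaussian entries, $N$ rows and at most $2N/3$ columns has $s_{\min}\ge c\sqrt N$ with probability $1-2e^{-cN}$. We condition on a pair satisfying (3).

The complete first response is $z+v$, with $v$ standard Gaussian on $\mathbb R^E$. Let $\mathbf Q$ be an independent uniform orthogonal map fixing $\mathcal U=\operatorname{col}(\mathbf Z)$ pointwise. Since $\mathbf G$ is a function of $(\mathbf Q\mathbf X,\mathbf Z)$, we may reveal $\mathbf Q\mathbf X$ instead. Regressing the covariates on the response gives
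$$
\mathbf Q\mathbf X\overset d=\widetilde y\beta^\top+\boldsymbol\Xi(\mathbf I-\beta\beta^\top)^{1/2},\qquad\widetilde y=z+\mathbf Qv,
$$
with $\boldsymbol\Xi$ an independent standard Gaussian matrix. Let $P_\beta$ be the law of the right side, now for any $\|\beta\|<1$.

Let $\xi\sim\mathcal N=N(0,\mathbf I_n)$ be independent of $\widetilde y$, and let $\nu_r$ be the law of $r\widetilde y+\sqrt{1-r^2}\,\xi$. Relative to a standard Gaussian matrix, $P_\beta$ has density $(d\nu_r/d\mathcal N)(\mathbf x\beta/r)$ at $\mathbf x$, where $r=\|\beta\|$.

Take $\beta=(r_0,\theta g)$ with $\|g\|=1$, $\theta^2\le1/4$ and $r_0=\sqrt{R^2-\theta^2}$. Under $P_\beta$ the first column has law $\nu_{r_0}$. Therefore
$$
\mathrm{KL}(P_\beta\|P_{(r_0,0)})=\mathrm{KL}(\nu_R\|\mathcal N)-\mathrm{KL}(\nu_{r_0}\|\mathcal N)\le n\theta^2+h(t_0)-h(t_1). \tag{4}
$$
Here $h(t)$ is the differential entropy of $\widetilde y+\sqrt t\,\xi$, $t_1=\sigma^2/R^2$, and $t_0=r_0^{-2}-1\le\min(3,\,t_1+8\theta^2)$.

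*Fisher information.* The vector $\mathbf Qv$ lies in $z^\perp$. Let $a$ be its component in $\mathcal U\cap z^\perp$ and $b$ its component in $\mathcal U^\perp$. Then $a\sim N(0,\boldsymbol\Lambda)$ with $\boldsymbol\Lambda\preceq\mathbf I$. A unit vector of $\mathcal U\cap z^\perp$ is the projection onto $z^\perp$ of some $\mathbf Z_{-1}x$ with $\|x\|\ge1/\|\mathbf Z_{-1}\|$, and it agrees with $\mathbf Z_{-1}x$ on $E$. So (3) gives $\boldsymbol\Lambda\succeq c\rho\mathbf I$.

Given $a$, the vector $b$ is spherically symmetric in dimension $n-q$. Moreover,
$$
\chi:=\|b\|^2-a^\top(\boldsymbol\Lambda^{-1}-\mathbf I)a=\|v\|^2-a^\top\boldsymbol\Lambda^{-1}a
$$
is independent of $a$ and has the $\chi^2_k$ density $f_k$, with $k=|E|-q+1\ge\rho n/4$. Up to a constant, the log density of $(a,b)$ is therefore
$$
-\tfrac12a^\top\boldsymbol\Lambda^{-1}a+\log f_k(\chi)-(n-q-2)\log\|b\| .
$$
The density is continuously differentiable off $\{b=0\}$, a set of codimension at least two. With $\psi=(k-2)/\chi-1$, the score has components
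$$
-\boldsymbol\Lambda^{-1}a-\psi(\boldsymbol\Lambda^{-1}-\mathbf I)a\qquad\text{and}\qquad\psi b-(n-q-2)b/\|b\|^2 .
$$
Since $\chi\le\|b\|^2\le\chi+a^\top\boldsymbol\Lambda^{-1}a$, the trace $J$ of the Fisher information satisfies
$$
J\le C(\operatorname{tr}\boldsymbol\Lambda^{-1}+n+n^2/k)\le Cn/\rho .
$$

*Conclusion.* The direction $z$ contributes $\frac12\log(t_0/t_1)\le\log(2R/\sigma)$ to $h(t_0)-h(t_1)$. By de Bruijn's identity, $z^\perp$ contributes at most $\frac12(t_0-t_1)\min(J,n/t_1)$. Thus (4) is at most
$$
\frac{Cn\theta^2}{\sigma^2+\rho}+\log(2R/\sigma).
$$
By the standard sparse packing (see Raskutti, Wainwright and Yu, 2011), there are $e^{cL}$ unit $(s-1)$-sparse vectors $g\in\mathbb R^{p-1}$ at mutual distance at least $1/2$. Take $\theta^2=c'(\sigma^2+\rho)L/n$ with $c'$ small. Fano's inequality bounds the conditional Bayes risk below by $c\theta^2$. Averaging over (3) and using $R^2\in[1/2,1]$ completes the proof. ∎

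### A.2 Proof of Lemma 1

Write $r_e$ for the retention probability of a form $e$, and replace it by $tr_e$, with $t\in[0,1]$. Let $f(t)$ be the expected rank, and let $h_e(t)$ be the probability that $e$ lies in the span of the other kept forms. Then
$$
f'(t)=\sum_er_e(1-h_e(t)). \tag{5}
$$
By genericity, linear dependence among the forms is preserved by three operations: permuting $i$ within either family, permuting $j$ within a type in either family, and exchanging the families. So $h_e$ depends only on the type of $e$. Also, the symmetries fixing $e$ move every other form through an orbit of size at least $cm$.

We use the inequality of Talagrand (1994), in the form for unequal probabilities given by Cordero-Erausquin and Ledoux (2012). For independent Bernoulli variables with parameters bounded away from 0 and 1, an event of probability $h$ with pivotal probabilities $I_x$ satisfies
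$$
h(1-h)\le C\sum_x\frac{I_x}{1+\log(1/I_x)} .
$$
Here $h_e'=\sum_xr_xI_x$, so the orbit sizes give $I_x\le Ch_e'/m$. For $t\in[1/2,1]$ we obtain $h_e(1-h_e)\le Ch_e'/\log m$ when $h_e'\le\sqrt m$, and this bound is trivial otherwise. Hence $\int_{1/2}^1h_e(1-h_e)\,dt\to0$.

Each $h_e$ is nondecreasing. Every subsequence therefore has a further subsequence along which, on some interval $(t_0,1)$, $h_e\to1$ for the types in a set $T$ and $h_e\to0$ for the others.

Let $F$ be the set of all forms with type in $T$. Let $g(t)$ be the expected rank after $F$ is added to the kept forms. The analogue of (5) shows that $g$ is concave. On $(t_0,1)$,
$$
0\le g-f\le\sum_{e\in F}(1-h_e)=o(m^2),\qquad f'=\mu+o(m^2),\quad\text{where }\mu=\sum_{e\notin F}r_e .
$$
For fixed $t_0<t<t'<1$, concavity gives
$$
g(t)\ge g(0)+t\,\frac{g(t')-g(t)}{t'-t}=g(0)+t\mu-o(m^2).
$$
Letting $t\uparrow1$ yields $f(1)\ge g(0)+\mu-o(m^2)$.

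If the types in $T$ have $\ell$ columns in total, then $g(0)=m^2-(m-\ell)_+^2$. The limit of $(g(0)+\mu)/m^2$ is therefore at least 1 in each case:

- If $1\in T$, this follows from $\gamma>1$.
- If $T=\varnothing$, the limit is $2\rho\gamma+2(1-\rho)\kappa=1$.
- If $T=\{2\}$, it is $2\kappa-\kappa^2+2\rho\gamma=1+\kappa(2\rho-\kappa)\ge1$. ∎

### A.3 Proof of Proposition 1

We construct a special $\mathbf H$ for which the equations split into blocks. Degenerate configurations play a similar role in the rigid partitions of Krivelevich, Lew and Michaeli (2023).

Fix $m$ and form $\lfloor n/m\rfloor$ disjoint groups of $m$ rows. Each group has $\ell_1$ places for columns of $\mathbf W$ and $\ell_2$ places for columns of $\mathbf 1-\mathbf W_{[k]}$. Process the columns of $\mathbf M$ in turn. For each, inspect the groups with a free place of its type, skipping entries of $\mathbf W$ already seen. Place the column in the first inspected group on which it is all ones.

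Each inspection succeeds with conditional probability at least $\rho^m$. With probability $1-o(1)$, no column makes more than $\log^2n$ inspections. There are more columns of each type than places, so some column of each type stays unplaced. That column inspected or skipped every group that remains unfilled for its type. Hence only $O(\log^2n)$ groups are unfilled.

Let each placed column of $\mathbf H$ have algebraically independent entries on its group, and set all other entries to zero. Write $\mathbf U_a$ for the resulting block on a filled group $a$. If $\mathbf A\in\mathcal A(\mathbf H,\mathbf M)$, its block $\mathbf C$ with rows in group $a$ and columns in group $b$ satisfies
$$
(\mathbf C\mathbf U_b)_{ij}=0,\qquad(\mathbf C^\top\mathbf U_a)_{ij}=0,
$$
each whenever the corresponding entry of $\mathbf M$ is zero.

Discard the pairs of groups that involve an unfilled group or use an inspected entry. There are $O(n\log^2n)$ of them. For a remaining pair, the relevant entries of $\mathbf W$ are distinct, because a column and its complement cannot share a group. Given the inspections, these entries are independent with their original law. The equations for that pair are thus exactly those of Lemma 1, and have expected nullity $\eta_mm^2$, where $\eta_m\to0$.

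Diagonal blocks, leftover rows and discarded pairs contain $o(n^2)$ entries of $\mathbf A$. So $\mathbb E\,d(\mathbf M)\le\eta_mn^2/2+o(n^2)$. Now let $m\to\infty$. ∎

### A.4 Proof of Lemma 2

For a linear space $\mathcal C$ of matrices, put $a=\max_x\dim\mathcal Cx$ and $a'=\max_w\dim\mathcal C^\top w$. We claim that $\dim\mathcal C\le aa'$. Draw independent Gaussian vectors $w_1,\dots,w_a$ and $x_1,\dots,x_{a'}$. Almost surely the $w_i$ separate the points of each space $\mathcal Cx_l$, and the $x_l$ separate the points of each space $\mathcal C^\top e_j$. So the $aa'$ equations $w_i^\top\mathbf Cx_l=0$ force first $\mathbf Cx_l=0$ and then $\mathbf C=0$. This proves the claim.

Since $\rho<1/2$, we can draw $E'$ disjoint from $E$ so that each index independently falls in $E$ with probability $\rho$ and in $E'$ with probability $\rho$. Let $\mathcal C=\{\mathbf A_{E,E'}:\mathbf A\in\mathcal A\}$.

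Choose $D$ pairs $\{i,l\}$ whose coordinates $A_{il}$ are linearly independent on $\mathcal A$. The number of these pairs split between $E$ and $E'$ has mean $2\rho^2D$ and is at most $D$. So $\dim\mathcal C\ge\rho^2D$ with probability at least $\rho^2$.

By skew-symmetry, exchanging $E$ and $E'$ exchanges $a$ and $a'$. Hence $a\ge\rho\sqrt D$ with probability at least $\rho^2/2$. Almost every $z$ supported off $E$ gives rank at least $a$. ∎

### A.5 Proof of Lemma 3

Write $\mathbf Z'=\mathbf Q\mathbf Z$ and $\mathbf H=\mathbf Z_{-j}$. Suppose that $\dot{\mathbf H}$ vanishes wherever $\mathbf W_{-j}$ does and that $\dot{\mathbf H}^\top\mathbf H+\mathbf H^\top\dot{\mathbf H}=0$. Since $\mathbf H$ has rank $n$, $\dot{\mathbf H}$ vanishes on $\ker\mathbf H$, and so $\dot{\mathbf H}=\mathbf A\mathbf H$ with $\mathbf A$ skew-symmetric. Then $d(\mathbf W_{-j})=0$ gives $\dot{\mathbf H}=0$.

By the Jacobian criterion, the entries of $\mathbf Z_{-j}$ are algebraic over those of its Gram matrix, and hence over those of $\mathbf Z'_{-j}$. Therefore
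$$
\|\mathbf Z_{-j}\|_0\le\operatorname{trdeg}\mathbb Q(\mathbf Z'_{-j})\le\|\mathbf Z'_{-j}\|_0 .
$$
Summing over $j$ and using $\|\mathbf Z'\|_0\le\|\mathbf Z\|_0$ forces equality throughout. It follows that $\|z_j'\|_0=\|z_j\|_0$, and that $\mathbb Q(\mathbf Z_{-j})$ and $\mathbb Q(\mathbf Z'_{-j})$ have the same algebraic closure $K_j$.

The entries of $\mathbf Q=\mathbf Z'_{-j}\mathbf H^\top(\mathbf H\mathbf H^\top)^{-1}$ lie in $K_j$, while the nonzero entries of $z_j$ are algebraically independent over $K_j$. So $(\mathbf Qz_j)_i=0$ forces $Q_{il}=0$ for all $l\in O_j$. Thus $\mathbf Q$ maps $\mathbb R^{O_j}$ onto $\mathbb R^{\operatorname{supp}z_j'}$, and by orthogonality it matches the complements.

Consequently $Q_{il}\ne0$ implies that row $i$ of $\mathbf Z'$ has the same support as row $l$ of $\mathbf W$. The rows of $\mathbf W$ are distinct, so each row of $\mathbf Q$ has one nonzero entry. ∎

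### A.6 Proof of Lemma 4

Conditioning on the randomization, we may take the rule to be deterministic. At the given point, choose components $\Phi_K$ whose gradients form a basis of the row space of $D\Phi$. These gradients and the coordinates in $I$ are linearly independent. Add further coordinates to obtain a map $F:\mathbb R^N\to\mathbb R^N$ whose Jacobian determinant $J$ is a nonzero integer polynomial of degree at most $3N$. Its leading Hermite coefficients are integers, so $\mathbb EJ^2\ge1$.

Carbery and Wright (2001) show that a polynomial $P$ of degree at most $D$ in Gaussian variables satisfies $\Pr(|P|\le t\|P\|_{L^2})\le CDt^{1/D}$. So, outside an event of probability $C/N$, we have $|J|\ge N^{-6N}$ and $\|F\|_\infty\le N^{10}$. Let $S$ be the set where these bounds hold and the event in the lemma occurs.

By Bézout's inequality (Heintz, 1983), a complex variety defined by at most $N$ equations of degree at most 4 has at most $4^N$ irreducible components. So $F$ is at most $4^N$-to-one on $\{J\ne0\}$. On that set $\ker D\Phi_K=\ker D\Phi$, so $\Phi$ is constant on each irreducible component of a fibre of $\Phi_K$ that meets it. Each value of $\Phi_K$ therefore leaves at most $4^N$ values of $\widehat\xi$ on $S$.

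There are at most $2^N$ sets of accurately estimated coordinates. Hence
$$
\operatorname{vol}F(S)\le8^N(2N^{10})^NN^{-C\eta N}.
$$
The change of variables formula gives $\Pr(S)\le\operatorname{vol}S\le4^NN^{6N}\operatorname{vol}F(S)$. This is at most $1/N$ when $C$ is large. ∎

### A.7 Proof of Theorem 2(a)

Apply Proposition 1 with $\kappa=0$ to the first $\lfloor n/(2\rho)\rfloor$ columns. Changing or deleting one column changes $d$ by at most $n$. By the bounded differences inequality, for each fixed $\eta>0$ these columns have $d\le\eta n^2$ with probability $1-e^{-cn}$.

Add the next $\lfloor\epsilon n\rfloor$ columns one at a time. While $d>0$, Lemma 2 shows that each reduces $\sqrt d$ by at least $\rho/2$ with conditional probability at least $\rho^2/2$. For small $\eta$, Chernoff's bound gives $d=0$ with probability $1-e^{-cn}$. The same holds after deleting any one of the $O(n)$ columns used. A union bound gives $d(\mathbf W_{-j})=0$ for every $j$.

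With probability $1-e^{-cn}$, the rows of $\mathbf W$ are also distinct. By Hall's theorem and a union bound, with such probability any $n$ of its first $n+1$ columns contain a perfect matching. Then every $\mathbf Z_{-j}$ has rank $n$.

Every matrix with $n$ rows and Gram matrix $\mathbf G$ equals $\mathbf Q(\mathbf X,\mathbf Z)$ for an orthogonal $\mathbf Q$. By Lemma 3, the search in Section 3.2 returns the data up to the order and signs of the rows. Its failure probability is at most $e^{-cn}$, uniformly in $(\mathbf B,\boldsymbol\Sigma)$.

The law of the data is invariant under signed row permutations. Following the search by a uniformly random signed permutation therefore gives a kernel showing that $\delta\le e^{-cn}$. The benchmark estimator is invariant too, and its squared error is at most $4R^2$. The risk bound follows from (2). ∎

### A.8 Proof of Theorem 2(b)

We may assume $\alpha\le1/4$. Choose $\kappa\in(0,\alpha/2]$ and $\gamma>(1-\epsilon)/(2\rho)$ satisfying Assumption 1, which is possible for small $\kappa$. Put $q'=\lfloor\gamma n\rfloor\ge q$, $k=\lfloor\kappa n\rfloor$ and $p'=\lfloor\alpha n/2\rfloor$. Extend $\mathbf W$ to $q'$ columns.

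*An auxiliary problem.* Let $\xi=(\mathbf U,\mathbf X',b_1,\dots,b_k)$ be standard Gaussian, with $\mathbf U\in\mathbb R^{n\times q'}$, $\mathbf X'\in\mathbb R^{n\times p'}$ and $b_j\in\mathbb R^{p'}$. Set $b_j=0$ for $j>k$, and let $\mathbf Y'$ have columns $y'_j=nu_j+\mathbf X'b_j$. Let $\Phi(\xi)$ be the Gram matrix of $(\mathbf U_{[k]},\mathbf X',\mathbf Y'\odot\mathbf W)$. For fixed $\mathbf W$ this is a polynomial map as in Lemma 4, with $N\asymp n^2$.

Let $\mathbf P_j$ be the coordinate projection onto $O_j$. Consider the following linear equations in a skew-symmetric $\mathbf A$ and vectors $\dot b_1,\dots,\dot b_k$:
$$
\begin{aligned}
(\mathbf A\mathbf P_j-\mathbf P_j\mathbf A)y_j'&=\mathbf P_j\mathbf X'\dot b_j&&(j\le k),\\
(\mathbf I-\mathbf P_j)\mathbf A\mathbf P_jy_j'&=0&&(j>k).
\end{aligned}\tag{6}
$$
Given a solution, set $\dot{\mathbf X}'=\mathbf A\mathbf X'$, $\dot u_j=\mathbf Au_j$ for $j\le k$, and $\dot u_j=\mathbf A\mathbf P_ju_j$ for $j>k$. In this direction, every column entering $\Phi$ has derivative $\mathbf A$ times itself. So the direction lies in $\ker D\Phi$.

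The number of equations in (6) is $nk+\sum_{j>k}|E_j|=n^2/2+o_P(n^2)$. The solution space thus has dimension at least $p'k-o_P(n^2)$. Since
$$
\mathbf A\mathbf P_j-\mathbf P_j\mathbf A=(\mathbf I-\mathbf P_j)\mathbf A\mathbf P_j-\mathbf P_j\mathbf A(\mathbf I-\mathbf P_j),
$$
the solutions with all $\dot b_j=0$ form $\mathcal A(\mathbf H,\mathbf M)$, where $\mathbf M$ is as in Proposition 1 and $\mathbf H=(\mathbf Y',\mathbf Y'_{[k]})\odot\mathbf M$. This $\mathbf H$ is almost surely generic, so these solutions have dimension $o_P(n^2)$.

Hence $\ker D\Phi$ projects onto a set $I$ containing all but $o_P(n^2)$ of the $p'k$ coordinates of the $b_j$. We deduce that for every $\eta>0$ there is $C$ such that, for large $n$,
$$
\Pr(\|\widehat b_1-b_1\|\le n^{-C})\le\eta\quad\text{for every randomized rule }\widehat b_1(\Phi,\mathbf W). \tag{7}
$$
Indeed, a rule violating (7) could be applied to each $j\le k$ by symmetry. With probability at least $\eta/2$ it would succeed for at least $\eta k/2$ columns. These contain at least $cN$ coordinates of $I$, which contradicts Lemma 4.

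*Return to the regression.* Among the $p$ covariates, select $\mathbf X'$ and $k$ further columns $x_1,\dots,x_k$. Put $\tau^2=R^2/4+\sigma^2$. With independent standard Gaussian vectors $\varepsilon_j$, take
$$
y_j=\tfrac R2x_j+\tfrac\tau n\mathbf X'b_j+\sigma\varepsilon_j\quad(j\le k),\qquad y_j=\sigma\varepsilon_j\quad(j>k).
$$
Set $u_j=(\frac R2x_j+\sigma\varepsilon_j)/\tau$ for $j\le k$, and $u_j=\varepsilon_j$ otherwise. Each $y_j$ is then a known multiple of $y_j'$. Each $x_j$ is a known linear combination of $u_j$ and a standard Gaussian vector independent of $\xi$.

By rotational invariance, these extra vectors and the unused covariates can be simulated: adjoin fresh Gaussian columns to any $n$-row matrix with Gram matrix $\Phi$. So the matrix $\mathbf G$ of the first $q$ responses can be generated from $\Phi$, with the correct joint law with $(b_1,\mathbf W)$. Thus (7) applies to all rules based on $(\mathbf G,\mathbf W)$, for every $\sigma$.

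If $s\ge\alpha n$, all coefficient vectors lie in $\mathcal B$ with probability $1-o(1)$. Taking $\eta=1/2$ in (7) gives $\mathfrak R\ge c\,\tau^2n^{-2C-2}$, which is the stated floor.

Finally, fix $\eta$, take $C$ from (7), and let $\sigma=Rn^{-C-2}$. Least squares on $(x_1,\mathbf X')$ over the rows in $O_1$ recovers $b_1$ to within $n^{-C}$ with probability $1-o(1)$. Applied to the output of a nearly optimal kernel, it succeeds with probability at least $1-\delta-o(1)$. By (7), $\liminf\delta\ge1-\eta$. Since $\eta$ is arbitrary, $\delta\to1$. ∎

## References

Alam, S., Zeng, Y., Bernatsky, S., Hudson, M., Colmegna, I., Stephens, D. A., Greenwood, C. M. T. and Yang, A. Y. (2025). Multivariate regression with missing response data for modelling regional DNA methylation QTLs. arXiv:2507.05990.

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium* **5**, 111–150.

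Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* **8**, 233–248.

Cohen, J. E. and Gillis, N. (2019). Identifiability of complete dictionary learning. *SIAM Journal on Mathematics of Data Science* **1**, 518–536.

Cordero-Erausquin, D. and Ledoux, M. (2012). Hypercontractive measures, Talagrand's inequality, and influences. *Lecture Notes in Mathematics* **2050**, 169–189.

Heintz, J. (1983). Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science* **24**, 239–277.

Kabashima, Y., Krzakala, F., Mézard, M., Sakata, A. and Zdeborová, L. (2016). Phase transitions and sample complexity in Bayes-optimal matrix factorization. *IEEE Transactions on Information Theory* **62**, 4228–4265.

Krivelevich, M., Lew, A. and Michaeli, P. (2023). Rigid partitions: from high connectivity to random graphs. arXiv:2311.14451.

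Kudekar, S., Kumar, S., Mondelli, M., Pfister, H. D., Şaşoğlu, E. and Urbanke, R. (2017). Reed–Muller codes achieve capacity on erasure channels. *IEEE Transactions on Information Theory* **63**, 4298–4316.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics* **35**, 1419–1455.

Li, S., Cai, T. T. and Li, H. (2022). Estimation and inference with proxy data and its genetic applications. arXiv:2201.03727.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Annals of Statistics* **40**, 1637–1664.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory* **57**, 6976–6994.

Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics* **62**, 1707–1739.

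Spielman, D. A., Wang, H. and Wright, J. (2012). Exact recovery of sparsely-used dictionaries. arXiv:1206.5882.

Sturma, N., Kranzlmueller, M., Portakal, I. and Drton, M. (2025). Matching criterion for identifiability in sparse factor analysis. arXiv:2502.02986.

Talagrand, M. (1994). On Russo's approximate zero-one law. *Annals of Probability* **22**, 1576–1587.

Tanigawa, S. (2015). Sufficient conditions for the global rigidity of graphs. *Journal of Combinatorial Theory, Series B* **113**, 123–140.
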